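\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\proj}{Proj}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Learning Nonlinear Functionals on the Sphere:\\
A Short Proof with Three Hidden Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Huang, Feng and Zhou showed that a H\"older functional of order $\lambda$
on the unit ball of $W_p^r(\sph)$ can be approximated at the rate
$(\log\log\CN/\log\CN)^{\lambda r/(d-1)}$ by a spherical harmonic encoder
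followed by a deep ReLU network with $\CN$ parameters. We give a short,
self-contained proof. The decoder is an explicit network with three hidden
layers, which averages nearby values of the functional on a finite net. No
approximation theorem for neural networks, triangulation, or comparison of
polynomial norms is needed. The proof covers all $r>0$, all $1\le p\le\infty$
and every modulus of continuity, and it removes the factor $\log\log\CN$.
\end{abstract}

\section{Introduction}

In many learning problems the input is a function, and the target is a number
that depends on it nonlinearly. A common approach is to encode the function as
a vector $y\in\RR^t$ and to pass this vector to a fully connected network
\begin{equation}\label{equ:fnn}
D(y)=A_J\,\sigma\bigl(A_{J-1}\cdots\sigma(A_1y+b_1)\cdots+b_{J-1}\bigr)+b_J ,
\end{equation}
where the ReLU $\sigma(s)=\max\{s,0\}$ is applied to each coordinate. This
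network has $J-1$ hidden layers. We count every entry of the matrices $A_j$ and
the vectors $b_j$ as a parameter, whether or not it is zero.

For functionals of smooth functions on a cube, \cite{mhaskar1997} obtained
error bounds of order $(\log\log\CN/\log\CN)^{\gamma}$ with $\CN$ parameters
and smooth activations. In an $L_2$ setting they also proved a lower bound on
nonlinear widths, which has no double logarithm. \cite{song2023} reached the
same upper bound for ReLU networks of growing depth by interpolating on a
triangulation. On the sphere, the main theorem of \cite[Theorem~1]{yang2024}
states that a functional with modulus of continuity at most $ca^\lambda$ can be
approximated on the unit ball of $W_p^r(\sph)$ with error
\begin{equation}\label{equ:old}
O\left(\left(\frac{\log\log\CN}{\log\CN}\right)^{\frac{\lambda r}{d-1}}\right).
\end{equation}

The argument of \cite{yang2024}, like that of \cite{song2023}, turns the
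functional into a function on a cube of polynomial coefficients. It transfers
the modulus of continuity from $L_p$ to the Euclidean norm by a Nikolskii
inequality, and then applies the theorem of \cite{yarotsky2018} on very deep
networks. That theorem rests on bit extraction. Its constants depend on the
dimension of the cube, which grows with $\CN$, so their growth must also be
controlled to arrive at \eqref{equ:old}.

These steps can all be omitted. Since the rate is logarithmic in $\CN$, a
network whose size is \emph{any fixed power} of the covering number of the
Sobolev ball is good enough, and such a network can simply be written down. The
resulting proof has three parts.
\begin{itemize}
\item Given an $\eps$-net with $M$ points in any normed space, three ReLU
layers of widths $M^2$, $M$ and $M$ produce an exact partition of unity adapted
to the net (Proposition~\ref{prop:decoder}). This is all that is needed about
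networks.
\item The encoder of degree $2n$ determines its input up to $O(n^{-r})$
(Lemma~\ref{lem:approx}). This classical estimate is stated without proof in
\cite{yang2024}. We derive it from the Poisson kernel.
\item Comparing volumes gives a net of that accuracy with $\log M=O(n^{d-1})$
(Lemma~\ref{lem:net}).
\end{itemize}
Taking $n^{d-1}$ proportional to $\log\CN$ gives the rate
$(\log\CN)^{-\lambda r/(d-1)}$, and hence \eqref{equ:old}, with the same
encoder as in \cite{yang2024}.

Our contribution is the decoder and the reduction it allows. The ideas behind
it have a history. Averaging over a finite net is the idea of the Schauder
projection, and forming a partition of unity by telescoping is a standard
device; see \cite[Theorem~2.13]{rudin1987} for a multiplicative version. One
neuron for each pair of points appears in nearest neighbor networks
\cite{murphy1990}. Recently, ReLU networks have been built on finite nets from
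McShane--Whitney extensions, by \cite{kratsios2026} for convex Lipschitz
functionals on Hilbert spaces and by \cite{hong2026} for Lipschitz functions on
cubes with the $\ell_1$ or $\ell_\infty$ norm. There the depth grows as the
error decreases. Widths and covering numbers are used to study encoder-decoder
models on Banach spaces in \cite{liu2026}.

We claim no novelty for the two lemmas. The first is proved by the usual
summation by parts against Ces\`aro means \cite{dai2013}, whose positivity is
due to Kogbetliantz and is checked here by the generating function method of
\cite{askey1974}. The second is an instance of the classical passage from
approximation to entropy \cite{lorentz1966,carl1981}.

Section~\ref{sec:main} states the results, Section~\ref{sec:proof} proves them,
and Section~\ref{sec:conclusion} concludes. The main symbols are listed in
Table~\ref{table:notation}.

\section{Main results}\label{sec:main}

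Throughout, functions are real valued, $r>0$, $1\le p\le\infty$ and $d\ge2$.
(For $d=1$ the exponent in \eqref{equ:old} is undefined.) The positive
constants $C,C_1,C_2,\dots$ depend only on $d$, $r$ and the cutoff $\eta$ of
Definition~\ref{def:encoder}. The value of $C$ may change from line to line.

\subsection{Rates for functionals on the Sobolev ball}

Let $\mu$ be the normalized surface measure on the unit sphere
$\sph\subset\RR^d$, and let $\|\cdot\|_p$ be the norm of $L_p=L_p(\sph,\mu)$.
The orthogonal projection onto the spherical harmonics of degree $k$ has the
form
\[
\proj_kf(x)=\int_{\sph}Z_k(x\cdot\xi)f(\xi)\,\mathrm d\mu(\xi)
\]
with a polynomial $Z_k$, and this formula makes sense for all $f\in L_1$. Let
$\Pi_{2n}$ be the span of the spherical harmonics of degree at most $2n$.

We use three textbook facts about spherical harmonics
\cite[Chapters~1 and~2]{dai2013}. First, $t_n:=\dim\Pi_{2n}\le Cn^{d-1}$ for
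$n\ge1$. Second, an integrable function is determined by its projections.
Third, the Poisson kernel has the expansion
\begin{equation}\label{equ:poisson}
\sum_{k=0}^\infty Z_k(\cos\theta)z^k
=\frac{1-z^2}{(1-2z\cos\theta+z^2)^{d/2}},\qquad 0\le z<1 .
\end{equation}

The Sobolev norm is $\|f\|_{W_p^r(\sph)}=\|(I-\Delta_0)^{r/2}f\|_p$, where
$\Delta_0$ is the Laplace--Beltrami operator. Thus the unit ball $K$ of
$W_p^r(\sph)$ consists of those $f\in L_p$ for which some $g$ satisfies
\begin{equation}\label{equ:K}
\|g\|_p\le1,\qquad
\proj_kf=\bigl(1+k(k+d-2)\bigr)^{-r/2}\proj_kg\quad(k\ge0).
\end{equation}

\begin{definition}[The encoder of \cite{yang2024}]\label{def:encoder}
Fix $\eta\in C^\infty([0,\infty))$ equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. For $n\in\NN_+$, let $\phi_n:\Pi_{2n}\to\RR^{t_n}$ be the
coordinate map of an orthonormal basis of spherical harmonics, and put
\[
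V_nf=\sum_{k=0}^{2n}\eta(k/n)\proj_kf,\qquad E_n=\phi_n\circ V_n .
\]
\end{definition}

\begin{lem}\label{lem:approx}
For all $f\in K$ and $n\in\NN_+$, we have $\|f\|_p\le C_1$ and
$\|f-V_nf\|_p\le C_1n^{-r}$.
\end{lem}

For a subset $K$ of a normed space, the modulus of continuity of $F:K\to\RR$ is
\[
\omega_F(a)=\sup\{|F(f)-F(h)|:\ f,h\in K,\ \|f-h\|\le a\}.
\]
An \emph{$\eps$-net} of $K$ is a subset of $K$ that has a point within distance
$\eps$ of each point of $K$. For the Sobolev ball, both notions refer to the
$L_p$ norm. We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $d\ge2$, $r>0$, $1\le p\le\infty$, and let $K$ be the unit ball of
$W_p^r(\sph)$. There are constants $C_3,C_4$ with the following property. For
every $F:K\to\RR$ and every $\CN\ge e^{C_3}$, there are an encoder $E_n$ and a
ReLU network $D$ of the form \eqref{equ:fnn}, with three hidden layers and at
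most $\CN$ parameters, such that
\begin{equation}\label{equ:main}
\sup_{f\in K}|F(f)-D\circ E_n(f)|
\le\omega_F\left(C_4(\log\CN)^{-\frac r{d-1}}\right).
\end{equation}
In particular, if $\omega_F(a)\le ca^\lambda$ with $\lambda>0$, the error is
$O\bigl((\log\CN)^{-\lambda r/(d-1)}\bigr)$, which implies \eqref{equ:old}.
\end{thm}

The decoder comes from the next proposition, in which the sphere plays no role.

\begin{prop}\label{prop:decoder}
Let $K$ be any subset of a real normed space $X$, let $\eps>0$, and let
$\{f_1,\dots,f_M\}$ be an $\eps$-net of $K$. Let $T:\RR^t\to X$ be linear. For
every $F:K\to\RR$ there is a ReLU network $D:\RR^t\to\RR$, with three hidden
layers and at most $8tM^3$ parameters, such that
\[
|F(f)-D(y)|\le\omega_F(6\eps)
\qquad\text{whenever } f\in K \text{ and } \|f-Ty\|\le\eps .
\]
\end{prop}

To apply it we need to know the size of a net.

\begin{lem}\label{lem:net}
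Let $n\in\NN_+$ and $\eps_n=3C_1n^{-r}$. The unit ball of $W_p^r(\sph)$ has an
$\eps_n$-net with at most $\exp(C_2n^{d-1})$ points.
\end{lem}

\begin{remark}
The encoder and the hidden layers in Theorem~\ref{thm:main} do not depend on
$F$. Only the output layer does, and it depends linearly on finitely many
values of $F$. The functional is never evaluated outside $K$.
\end{remark}

\subsection{Encoders with discrete or noisy input}

The decoder accepts any sufficiently accurate polynomial in place of $V_nf$.

\begin{cor}\label{cor:robust}
Let $K$ be the unit ball of $W_p^r(\sph)$, $F:K\to\RR$, $n\in\NN_+$ and
$B\ge3C_1$. There is a ReLU network $D$, with three hidden layers and at most
$\exp(C_3n^{d-1})$ parameters, such that
\[
|F(f)-D(\phi_nP)|\le\omega_F(6Bn^{-r})
\]
for all $f\in K$ and $P\in\Pi_{2n}$ with $\|f-P\|_p\le Bn^{-r}$.
\end{cor}

\begin{remark}
Theorems~2 and~3 of \cite{yang2024} concern variants of the encoder, in which
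$P$ is computed from exact or noisy point values of $f$. By
Corollary~\ref{cor:robust}, any bound $\|f-P\|_p\le Bn^{-r}$ for such a
reconstruction, whether deterministic or with high probability, gives a bound
of the same kind for the network. We do not reprove those sampling estimates,
and Theorem~\ref{thm:main} does not use them.
\end{remark}

\section{Proof of main results}\label{sec:proof}

We first build the decoder, then prove the two lemmas, and finally choose $n$.

\subsection{Proof for the decoder}

\begin{proof}[Proof of Proposition~\ref{prop:decoder}]
For $1\le i,j\le M$, the Hahn--Banach theorem gives a linear functional
$\ell_{ij}$ on $X$, of norm at most $1$, with
$\ell_{ij}(f_i-f_j)=\|f_i-f_j\|$. Define three hidden layers by
\begin{equation}\label{equ:layers}
u_{ij}=\sigma\Bigl(\frac{\ell_{ij}(Ty-f_j)}{\eps}-2\Bigr),\qquad
v_j=\sigma\Bigl(1-\sum_{i=1}^Mu_{ij}\Bigr),\qquad
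w_j=\sigma\Bigl(1-\sum_{i=1}^jv_i\Bigr),
\end{equation}
and, with $w_0=1$, define the output by
\begin{equation}\label{equ:output}
D(y)=\sum_{j=1}^M(w_{j-1}-w_j)\,F(f_j).
\end{equation}
This is a network of the form \eqref{equ:fnn} with widths $M^2,M,M$. Its number
of parameters is
\[
(t+1)M^2+(M^2+1)M+(M+1)M+(M+1)\le8tM^3 .
\]

Let $f\in K$ and $\|f-Ty\|\le\eps$. Choose $k$ with $\|f-f_k\|\le\eps$, so that
$\|Ty-f_k\|\le2\eps$. Then $u_{ik}=0$ for all $i$, whence $v_k=1$ and $w_M=0$.
Since every $v_i$ is nonnegative, $1=w_0\ge w_1\ge\dots\ge w_M=0$. Thus
\eqref{equ:output} is a convex combination of the values $F(f_j)$.

Suppose that $F(f_j)$ has positive weight. Then $v_j>0$, so $u_{kj}<1$, that
is, $\ell_{kj}(Ty-f_j)<3\eps$. Hence
\[
\|f_k-f_j\|=\ell_{kj}(f_k-Ty)+\ell_{kj}(Ty-f_j)<5\eps ,
\]
and $\|f-f_j\|<6\eps$. So $D(y)$ is a convex combination of numbers within
$\omega_F(6\eps)$ of $F(f)$.
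\end{proof}

\subsection{Proof of the estimates on the Sobolev ball}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Consider the Ces\`aro sums $S_k=\sum_{j=0}^k\binom{k-j+d}{d}\proj_j$. Multiply
\eqref{equ:poisson} by $(1-z)^{-d-1}=\sum_k\binom{k+d}{d}z^k$. This shows that
the kernel of $S_k$, at $x\cdot\xi=\cos\theta$, is the coefficient of $z^k$ in
\[
\frac{1+z}{(1-z)^d\,|1-ze^{\mathrm i\theta}|^{d}}
=(1+z)\exp\Bigl(d\sum_{j=1}^\infty\frac{1+\cos j\theta}{j}\,z^j\Bigr).
\]
The kernel is therefore nonnegative. Its integral in either variable is
$S_k1=\binom{k+d}{d}\le(k+1)^d$, so Jensen's inequality gives
\begin{equation}\label{equ:cesaro}
\|S_kg\|_p\le(k+1)^d\|g\|_p,\qquad 1\le p\le\infty .
\end{equation}

Let $f$ and $g$ be as in \eqref{equ:K}. Then
$\proj_j(f-V_nf)=m(j)\proj_jg$, where
\[
m(s)=\bigl(1-\eta(s/n)\bigr)\bigl(1+s(s+d-2)\bigr)^{-r/2}.
\]
The function $m$ vanishes on $[0,n]$. For $s\ge n$, the $i$-th derivatives of
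its two factors are $O(s^{-i})$ and $O(s^{-r-i})$. These bounds are uniform in
$n$, because the first factor is constant for $s\ge2n$. By the Leibniz rule,
\begin{equation}\label{equ:symbol}
|m^{(d+1)}(s)|\le C(n+s)^{-r-d-1},\qquad s\ge0 .
\end{equation}
Write $\nabla m(k)=m(k)-m(k+1)$ and $\alpha_k=\nabla^{d+1}m(k)$. Up to sign,
$\alpha_k$ is an average of $m^{(d+1)}$ over $[k,k+d+1]$, so
$|\alpha_k|\le C(n+k)^{-r-d-1}$. Since $m(k)\to0$, telescoping $d+1$ times
gives the absolutely convergent expansion
\[
m(j)=\sum_{j\le k_0\le\dots\le k_d}\alpha_{k_d}
=\sum_{k\ge j}\binom{k-j+d}{d}\alpha_k .
\]
By \eqref{equ:cesaro}, the series $\sum_k\alpha_kS_kg$ converges absolutely in
$L_p$. By the last identity, its $j$-th projection is $m(j)\proj_jg$. Its sum
is therefore $f-V_nf$, and
\[
\|f-V_nf\|_p\le\sum_{k\ge0}|\alpha_k|(k+1)^d
\le C\sum_{k\ge0}(n+k)^{-r-1}\le C_1n^{-r}.
\]
If the first factor of $m$ is omitted, \eqref{equ:symbol} still holds with
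$n=1$. The same argument then gives $\|f\|_p\le C_1$, after enlarging $C_1$ if
necessary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $M_n$ be the least size of an $\eps_n$-net of $K$. By
Lemma~\ref{lem:approx}, $\{0\}$ is an $\eps_1$-net, so $M_1=1$.

Let $n$ be even and $f_0\in K$. Suppose that $f_1,\dots,f_L\in K$ lie within
$\eps_{n/2}=2^r\eps_n$ of $f_0$ and are pairwise more than $\eps_n$ apart. The
operator $V_n$ moves each point of $K$ by at most $\eps_n/3$. Hence, in the
$t_n$-dimensional space $(\Pi_{2n},\|\cdot\|_p)$, the balls of radius
$\eps_n/6$ about $V_nf_1,\dots,V_nf_L$ are disjoint and lie in the ball of
radius $(2^r+1)\eps_n$ about $V_nf_0$. Comparing volumes gives $L\le Q^{t_n}$
with $Q=6(2^r+1)$.

A maximal family of this kind is an $\eps_n$-net of the part of $K$ within
$\eps_{n/2}$ of $f_0$. Letting $f_0$ run through an $\eps_{n/2}$-net, we get
$M_n\le Q^{t_n}M_{n/2}$. For arbitrary $n$, choose $q$ with $n\le2^q<2n$. Then
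\[
\log M_n\le\log M_{2^q}\le(\log Q)\sum_{i=1}^qt_{2^i}\le C_2n^{d-1}.\qedhere
\]
\end{proof}

\subsection{Proof of the approximation rates}

\begin{proof}[Proof of Corollary~\ref{cor:robust} and Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:decoder} with $X=L_p$, $T=\phi_n^{-1}$,
$\eps=Bn^{-r}\ge\eps_n$ and the net of Lemma~\ref{lem:net}. The number of
parameters is at most $8t_n\exp(3C_2n^{d-1})\le\exp(C_3n^{d-1})$. This proves
the corollary.

For the theorem, let $\CN\ge e^{C_3}$ and put
\[
n=\left\lfloor(C_3^{-1}\log\CN)^{\frac1{d-1}}\right\rfloor
\ge\tfrac12(C_3^{-1}\log\CN)^{\frac1{d-1}} .
\]
The network of the corollary with $B=3C_1$ has at most $\CN$ parameters. By
Lemma~\ref{lem:approx} we may take $P=V_nf$, which gives
\[
\sup_{f\in K}|F(f)-D\circ E_n(f)|\le\omega_F(18C_1n^{-r})
\le\omega_F\left(C_4(\log\CN)^{-\frac r{d-1}}\right).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

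Two quantities suffice to bound the error of an encoder-decoder network for a
functional: the accuracy of the encoder, and the covering number of the input
class at that accuracy. The network \eqref{equ:layers}--\eqref{equ:output}
combines them with no dependence on the norm, and its error bound contains no
constant that grows with the dimension. For the unit ball of $W_p^r(\sph)$ this
proves the main theorem of \cite{yang2024}, with three hidden layers and
without the double logarithm. The sphere enters only through
Lemma~\ref{lem:approx} and the bound on $t_n$, so the argument applies on any
domain where their analogues hold.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l}
\hline\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$K$ & unit ball of $W_p^r(\sph)$ (any set in Proposition~\ref{prop:decoder})\\
$\omega_F$ & modulus of continuity of $F$ on $K$\\
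$V_n$, $E_n$ & filtered harmonic expansion and its coefficient vector\\
$t_n$ & dimension of $\Pi_{2n}$\\
$\eps$, $M$ & accuracy and size of a net\\
$D$, $\CN$ & decoder and the bound on its number of parameters\\
\hline\hline
\end{tabular}
\caption{Main symbols.}
\label{table:notation}
\end{table}

\end{document}
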